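# Finite-sample confidence bands of locally optimal width in the Spektor-Lord-Willis problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Confidence bands for the intensity of sphere radii are constructed from Poisson data on linear sections. The intensity is assumed to lie in a Hölder ball on the half-line, with known exponent $\beta>0$ and known radius $L$. The bands are valid for every experiment size and on the whole interval $[0,1]$, with local bandwidths selected from the data. Their width is measured in a monotone norm chosen in advance. At each intensity in the ball of radius $L/2$, it is compared with the width of the best honest band designed for that particular intensity. For the maximal width over any set of radii, the ratio is bounded by a constant. For other norms it is at most an iterated logarithm of the experiment size, and it is bounded in large experiments whenever the norm gives weight to radii below the largest one present. An explicit formula for the optimal width yields different rates in the bulk, at the origin, in gaps of the size distribution and at its upper end.

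**MSC 2020 subject classifications:** Primary 62G15, 62G20; secondary 45Q05.

**Keywords and phrases:** Spektor-Lord-Willis problem, Poisson inverse problem, honest confidence bands, local optimality, bandwidth selection.

## 1. Introduction

Suppose that balls of random sizes are hidden in an opaque material, and that only the half-lengths of the chords they cut from a line probe can be measured. Recovering the size distribution from such data is the Spektor-Lord-Willis (SLW) problem [22, 15]. In its Poisson formulation [23, 9], one observes a Poisson process $N$ on $[0,\infty)$ with intensity function

$$2nx\,G(x),\qquad G(x)=\int_x^\infty f(y)\,dy. \tag{1}$$

Here $n$ is the size of the experiment and $f\ge0$ is the unknown intensity of the radii. Minimax estimators under $L^2$ loss were obtained in [9, 7, 8].

Confidence bands for $f$ were constructed by Ćmiel, Szkutnik and Wojdyła [8, Theorem 3 and Corollary 1], using the Bickel-Rosenblatt method [2, 3]. Related bands for planar sections are given in [25, 24]. The bands of [8] are asymptotic. They are confined to an interval $[a,b]\subset(0,1)$ with $G(b)>0$, and their bandwidth may depend on the data only through the number of points. For $f$ with $m$ bounded derivatives, undersmoothing makes their width larger than $n^{-m/(2m+3)}$ by a positive power of $n$. Data-driven bandwidths were left in [8] for future work.

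More is known in other models. Bands that adapt to smoothness exist under self-similarity conditions [12, 4, 6, 18], but not over full smoothness balls [16, 11]. Finite-sample bands are available under shape constraints [13, 10], and multiscale confidence statements for deconvolution were developed in [21]. The recent nonasymptotic bands of [1], applied to the second derivative of a distribution function (the analogue of our problem), have length $n^{-\beta/(2\beta+4)}$ for smoothness $\beta\le2$. Closest to our aim are two results on optimality at an individual function. Cai, Low and Xia [5] obtained it for intervals at one point in monotone and convex regression. Dümbgen [10] obtained it asymptotically for weighted maximal deviations of bands at smooth monotone or convex curves.

The main contribution of this paper is a band for the SLW problem that competes with all honest bands at each individual $f$. Let $\mathcal F(\beta,L)$ be a Hölder ball of intensities on $[0,\infty)$, with $\beta$ and $L$ known. Fix $\alpha<1/2$ and a monotone norm $\|\cdot\|$ in which the width is measured. Our band covers every $f\in\mathcal F(\beta,L)$ on all of $[0,1]$ with probability at least $1-\alpha$, for every $n$. For $f\in\mathcal F(\beta,L/2)$, its width $\widehat W$ satisfies

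$$\mathbb E_f\|\widehat W\|\le C(\beta,\alpha)\,\inf_B\|\mathbb E_fW_B\|. \tag{2}$$

The infimum runs over all bands $B$ with the same coverage guarantee, including those tailored to $f$, and $W_B$ is the width of $B$. Inequality (2) holds for all $n$ if the norm is the supremum over a set of radii. It holds for large $n$ if the norm gives weight to radii below the largest one present. In all remaining cases it holds, for $nL\ge16$, with an extra factor $(\log\log nL)^{\beta/(\beta+1)}$.

We also give a formula for the optimal width. Its order is $(\log n/n)^{\beta/(2\beta+3)}$ on inner intervals where $f>0$. It is $n^{-\beta/(2\beta+4)}$ at the origin if $f\not\equiv0$, $n^{-\beta/(2\beta+2)}$ in a gap of the size distribution, and $n^{-\beta/(\beta+1)}$ beyond the largest radius. To our knowledge, neither (2) nor these optimal widths were known in this problem.

Several ideas are borrowed. The use of monotonicity to turn bounds on local averages into pointwise bounds follows [13, 10]. Choosing Bonferroni weights on a split sample appears in [20]. The benchmark in (2) is modelled on [5], and the lower bound uses sparse priors as in [14]. Faster estimation in regions of low intensity was studied in other models in [17, 19]. The new steps are a Kraft-type inequality for the mean width of an arbitrary honest band, and a proof that a pilot sample can find a nearly best allocation of the error probability.

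Section 2 introduces local estimators. The lower bound is given in Section 3 and the bands in Section 4. Section 5 contains the data-driven construction, the main theorem and the rates. Section 6 discusses limitations, and Appendix A proves the proposition behind the lower bound.

## 2. The estimator

Fix $\beta>0$ and $\alpha\in(0,1/2)$, and put $r=\lceil\beta\rceil-1$ and $q=\beta/(\beta+1)$. Define

$$[f]_\beta=\sup_{x\ne y}\frac{|f^{(r)}(x)-f^{(r)}(y)|}{|x-y|^{\beta-r}},$$

$$\mathcal F(\beta,L)=\Big\{f:[0,\infty)\to[0,\infty):\ [f]_\beta\le L,\ \int(1+x^2)f(x)\,dx<\infty\Big\}.$$

The pairs $(n,f)$ and $(nL,f/L)$ generate the same data, so we take $L=1$ from now on. Unless stated otherwise, constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $\beta$ and $\alpha$. We write $F(U)=\int_Uf$ and $\nu(dx)=2x\,dx$, so that $N$ has intensity measure $nG\,d\nu$.

A *band* $B$ is a family of random closed intervals $B(x)$, $x\in[0,1]$, with lengths $W_B(x)$. It may use independent randomization. It is *honest* if, for every $f\in\mathcal F(\beta,1)$, with probability at least $1-\alpha$ one has $f(x)\in B(x)$ for all $x\in[0,1]$.

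A *criterion* is a monotone, subadditive and positively homogeneous map $\|\cdot\|$ from functions $[0,1]\to[0,\infty]$ to $[0,\infty]$, with $0<\|1\|<\infty$. Examples are the supremum over a nonempty set and the $L^p(\mu)$ norms, $1\le p\le\infty$, for finite $\mu\neq0$. Upper integrals and expectations are used when measurability fails. Our benchmark is

$$\Omega_n(f)=\inf_{B\text{ honest}}\|\mathbb E_fW_B\|.$$

In the examples above, $\|\mathbb E_fW_B\|\le\mathbb E_f\|W_B\|$ for jointly measurable bands, by Minkowski's inequality.

A *cell* is an interval $I=[kd,(k+1)d)$ with $d=|I|\in2^{\mathbb Z}$ and integer $k\ge0$. It is *inner* if $k\ge1$. Let $I^{(i)}=I+id$, let $\pi^jI$ be the cell of length $2^jd$ containing $I$, and let $2I$ and $3I$ be the concentric dilations of $I$. The index $i$ in $I^{(i)}$ ranges over $\{-1,1,2,\dots,r+2\}$, with $-1$ omitted if $I$ is not inner. For $x\in I$,

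$$\nu(I^{(i)})\asymp\nu(I)\asymp d(x+d),\qquad \nu(\pi^jI)\ge2^{j-1}\nu(I).$$

Write $\bar G(K)=\nu(K)^{-1}\int_KG\,d\nu$, and define

$$V_I=\bar G(I^{(1)}),\qquad \Delta_I=\bar G(I^{(-1)})-\bar G(I^{(1)}),\qquad b_I=\min\{|I|^{\beta+1},\Delta_I\},$$

with $\Delta_I=\infty$ if $I$ is not inner. For inner $I$, Fubini's theorem represents $\Delta_I$ as the integral of $f$ against a weight with values in $[0,1]$. This weight equals $1$ on $I$, is at least $1/4$ on $2I$, and vanishes outside $3I$. Hence

$$\max\{F(I),F(2I)/4\}\le\Delta_I\le F(3I). \tag{3}$$

Since $G$ is nonincreasing,

$$V_K\le V_I\quad\text{and}\quad b_I\le b_K\qquad\text{for cells } I\subset K. \tag{4}$$

**Lemma 1.** *There is a constant $A=A(\beta)$ such that the following hold for $f\in\mathcal F(\beta,1)$.*

*(a) If $U\subset[0,\infty)$ is an interval of length $h$ and $y\ge0$ is within distance $h$ of $U$, then*
$$|f^{(i)}(y)|\le Ah^{-i}\big(F(U)/h+h^\beta\big),\qquad i=0,\dots,r.$$

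*(b) For each cell $I$ and $x\in I$ there are weights $\lambda_i(x)$, not depending on $f$, with*
$$\sum_{i=1}^{r+2}|\lambda_i(x)|\le\frac A{|I|},\qquad \Big|f(x)-\sum_{i=1}^{r+2}\lambda_i(x)\bar G(I^{(i)})\Big|\le A|I|^\beta .$$

*(c) If $y,y'\geq 0$ and $|y-y'|\le h$, then $G(y)+h^{\beta+1}\asymp G(y')+h^{\beta+1}$. Moreover, $V_I\le G(x)\lesssim V_I+b_I$ for $x\in I$.*

*Proof.* (a) Let $P$ be the Taylor polynomial of $f$ of degree $r$ at a point of $U$. Within distance $h$ of $U$ we have $|f^{(i)}-P^{(i)}|\lesssim h^{\beta-i}$. Equivalence of norms on polynomials of degree at most $r$ gives
$$|P^{(i)}(y)|\lesssim h^{-i-1}\int_U|P|\lesssim h^{-i-1}\big(F(U)+h^{\beta+1}\big).$$

(b) A polynomial of degree at most $r+1$ with zero weighted means on $r+2$ disjoint cells has $r+2$ zeros, and so vanishes. Thus there are unique weights with $-P'(x)=\sum_i\lambda_i(x)\bar P(I^{(i)})$ for all such $P$. After rescaling $I$ to $[0,1)$, the density of $\nu$ is proportional to $1+\tau(u-1)$ on $[1,r+3]$, where $\tau=1/(k+1)$. The map from $P$ to its means is invertible for every $\tau\in[0,1]$, so compactness bounds the weights. Now take for $P$ the Taylor polynomial of $G$ at $x$. Its error on the cells $I^{(1)},\dots,I^{(r+2)}$ is $\lesssim|I|^{\beta+1}$.

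(c) Part (a) with $U=[y+h,y+2h]$ gives $F([y,y+h])\lesssim G(y+h)+h^{\beta+1}$, which proves the first claim. For $x\in I$ we have $G(x+2|I|)\le V_I\le G(x)\le V_I+\Delta_I$. The first claim also gives $G(x)\lesssim V_I+|I|^{\beta+1}$. □

Split $N$ by fair coin tosses into two independent Poisson processes $N'$ and $N''$. Put

$$Y'(K)=\frac{2N'(K)}{n\nu(K)},\qquad Y(K)=\frac{2N''(K)}{n\nu(K)},\qquad \hat f_I(x)=\sum_{i=1}^{r+2}\lambda_i(x)Y(I^{(i)}).$$

Then $\hat f_I$ is a one-sided estimator of $f$ on $I$, with bandwidth $|I|$. For $\ell\ge1$, define the *accuracy* of $I$ at level $\ell$ by

$$e_I(\ell)=b_I+\sigma_I(\ell),\qquad \sigma_I(\ell)=\sqrt{\frac{V_I\,\ell}{n\nu(I)}}+\frac{\ell}{n\nu(I)}. \tag{5}$$

An *allocation* $\mathcal A$ is a finite set of pairs $(I,\ell)$, where $\ell$ is a positive integer and $I$ is a cell meeting $[0,1]$. We require that the cells cover $[0,1]$ and that Kraft's inequality $\sum_{\mathcal A}e^{-\ell}\le1$ holds. Set

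$$e_{\mathcal A}(x)=\min\{e_I(\ell):(I,\ell)\in\mathcal A,\ x\in I\},\qquad R_n(f)=\inf_{\mathcal A}\|e_{\mathcal A}^{\,q}\|. \tag{6}$$

The quantity $R_n(f)$ is our formula for the optimal width.

**Lemma 2.** *For each allocation $\mathcal A$ there is a random variable $T\ge1$ with $\mathbb ET\lesssim1$ such that, for all $(I,\ell)\in\mathcal A$ and all cells $K=(\pi^jI)^{(i)}$, $j\ge0$,*
$$\big|\sqrt{Y(K)}-\sqrt{\bar G(K)}\big|\lesssim\sqrt{\frac{T\ell}{n\nu(I)}}.$$
*The same holds for $Y'$, with another variable $T'$.*

*Proof.* Chernoff's bound for the Poisson law and the inequality $z\log(z/\lambda)-z+\lambda\ge(\sqrt z-\sqrt\lambda)^2$ give

$$P\Big(\big|\sqrt{Y(K)}-\sqrt{\bar G(K)}\big|>\sqrt{2t/(n\nu(K))}\Big)\le2e^{-t}. \tag{7}$$

Let $T$ be the least number not smaller than $1$ for which none of these events occurs with $t=T(\ell+j)$. For $s\ge1$,
$$P(T>s)\le2(r+3)\sum_{\mathcal A}\sum_{j\ge0}e^{-s(\ell+j)}\lesssim e^{-s}.$$
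It remains to note that $\ell+j\le2^j\ell$ and $\nu(K)\gtrsim2^j\nu(I)$. □

## 3. Lower bounds

For $x\in[0,1]$ and $h\in2^{\mathbb Z}$, write $m=h^{\beta+1}$. Let $I(x,h)$ be the largest cell that contains $x$ and satisfies $b_I\le m$. Its length lies between $h$ and $\max\{1,h\}$. For fixed $h$, these cells are equal or disjoint. We call $Q=(I(x,h),h)$ a *block*, and define its information by

$$J_Q=\frac{n\nu(I)\,m^2}{V_I+m}.$$

A block is *regular* if $V_I\ge C_0m$, and *sparse* otherwise. A band $B$ *resolves* the block $(I,h)$ if $I=I(x,h)$ for some $x$ with $\mathbb E_fW_B(x)\le\kappa h^\beta$. The constants $C_0$ and $\kappa$ are fixed in Appendix A, where the next proposition is proved.

**Proposition 1.** *Let $f\in\mathcal F(\beta,1/2)$, let $B$ be honest, and let $z>0$.*

*(a) Every resolved block has $J_Q\gtrsim1$.*

*(b) At most $Ce^{Cz}$ regular resolved blocks have $J_Q\in(z/2,z]$.*

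*(c) For each $h$, at most $C$ sparse resolved blocks $(I,h)$ have $J_Q\in(z/2,z]$.*

**Theorem 1.** *Let $f\in\mathcal F(\beta,1/2)$. Then $R_n(f)\lesssim\Omega_n(f)$ in each of the following cases:*

*(i) the criterion is the supremum over a nonempty subset of $[0,1]$, and $n>0$ is arbitrary;*

*(ii) there is $x_*\in(0,1]$ with $G(x_*)>0$ and $\|\mathbb 1_{[0,x_*]}\|>0$, and $n\ge n_0(\beta,\alpha,f,\|\cdot\|)$.*

*For every criterion and every $n\ge16$, one has $R_n(f)\lesssim(\log\log n)^q\,\Omega_n(f)$.*

*Proof.* Let $B$ be honest and suppose that $w=\mathbb E_fW_B$ has $\|w\|<\infty$. By Proposition 1(a), every resolved block satisfies

$$1\lesssim J_Q\le n\nu(I)m. \tag{8}$$

Since $\nu(I)\le4$ when $h\le1$, such a block with $h\le1$ has $h\gtrsim n^{-1/(\beta+1)}$. We may therefore define $h(x)$ as the least $h\in2^{\mathbb Z}$ with $w(x)\le\kappa h^\beta$, with $h(x)=\infty$ if $w(x)=\infty$. Put $m(x)=h(x)^{\beta+1}$. By minimality, $m(x)^q\lesssim w(x)$.

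Choose a dyadic $H\ge2$ with $e_{[0,H)}(1)\le2H^{\beta+1}$. The points with $h(x)<H$ determine finitely many resolved blocks $Q(x)=(I(x,h(x)),h(x))$. Fix $h_0\in2^{\mathbb Z}$, and give each of these blocks the level

$$\ell_Q=\big\lceil C_1J_Q+2\zeta(h)\mathbb 1\{Q\text{ sparse}\}\big\rceil,\qquad \zeta(h)=\log\big(2+|\log_2(h/h_0)|\big).$$

Group the blocks according to the dyadic $z$ with $J_Q\in(z/2,z]$. Proposition 1 gives

$$\sum_Qe^{-\ell_Q}\le\sum_{z\in2^{\mathbb Z},\,z\ge c}\Big(Ce^{Cz}+C\sum_{j\in\mathbb Z}(2+|j|)^{-2}\Big)e^{-C_1z/2}\le\frac12$$

for a large constant $C_1\ge1$. Hence the pairs $(I,\ell_Q)$, together with $([0,H),1)$, form an allocation $\mathcal A$.

By (5), $e_I(\ell_Q)\le3m\ell_Q/J_Q$. For sparse blocks, $m/J_Q\asymp1/(n\nu(I))$. Consequently,

$$e_{\mathcal A}(x)\lesssim m(x)+\frac{\zeta(h(x))}{n\nu(I)}\,\mathbb 1\{h(x)<H,\ Q(x)\text{ sparse}\}, \tag{9}$$

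where $I$ is the cell of $Q(x)$. By (8), the last term is $\lesssim m(x)\zeta(h(x))$.

In case (i), let $h_0$ be the maximum of $h(x)$ over the given set. Then $h^{\beta+1}(1+\zeta(h))\lesssim h_0^{\beta+1}$ for $h\le h_0$, so $\|e_{\mathcal A}^q\|\lesssim h_0^\beta\lesssim\|w\|$.

For the other claims take $h_0\le1$ with $h_0\asymp n^{-1/(\beta+3)}$. If $h(x)\ge h_0$, then $\nu(I)\ge h(x)^2$ shows that the last term of (9) is
$$\lesssim m(x)\,\zeta(h(x))\,(h_0/h(x))^{\beta+3}\lesssim m(x).$$
If $h(x)<h_0$, then $h(x)\gtrsim n^{-1/(\beta+1)}$ gives $\zeta(h(x))\lesssim\log\log n$. This proves the bound for a general criterion.

In case (ii), consider a sparse block $Q(x)$ with $h(x)<h_0$. Lemma 1(c) gives $G(x)\lesssim h_0^{\beta+1}$, so $x>x_*$ for large $n$. Thus $\nu(I)\gtrsim x_*|I|$. Also, (8) gives $n|I|^{\beta+2}\gtrsim1$. Therefore

$$\|e_{\mathcal A}^q\|\lesssim\|w\|+\|1\|\big(x_*^{-1}n^{-(\beta+1)/(\beta+2)}\log\log n\big)^q. \tag{10}$$

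On the other hand, if $x\le x_*$ and $h(x)\le1$, then (8) and Lemma 1(c) give $1\lesssim J_Q\lesssim nm(x)^2/G(x_*)$. If $h(x)>1$, then $w(x)\gtrsim1$. So, for large $n$,
$$\|w\|\gtrsim(G(x_*)/n)^{q/2}\|\mathbb 1_{[0,x_*]}\|.$$
As $(\beta+1)/(\beta+2)>1/2$, this absorbs the last term of (10) for $n\ge n_0$, with $n_0$ independent of $B$. Taking the infimum over $B$ completes the proof. □

## 4. Confidence bands

Fix an allocation $\mathcal A$. For $(I,\ell)\in\mathcal A$ and $j\ge0$, put $K=\pi^jI$, $t=\ell+j+\log(4(r+3)/\alpha)$ and

$$Y_i^\pm=\Big(\sqrt{Y(K^{(i)})}\pm\sqrt{2t/(n\nu(K^{(i)}))}\Big)_+^2 .$$

For $x\in I$, form the interval

$$\hat f_K(x)\pm A\Big(|K|^\beta+|K|^{-1}\max_{i\ge1}(Y_i^+-Y_i^-)\Big). \tag{11}$$

If $K$ is inner, form also the interval

$$\Big[0,\ A\inf_{0<h\le|K|}\big\{h^{-1}(Y_{-1}^+-Y_1^-)_++h^\beta\big\}\Big]. \tag{12}$$

The second interval uses the constraint $f\ge0$: a long cell that carries little mass cannot contain a high value of $f$. Let $B_{\mathcal A}(x)$ be the intersection of $[0,\infty)$ with all these intervals, over $j\ge0$ and $(I,\ell)\in\mathcal A$ with $x\in I$. If the intersection is empty, put $B_{\mathcal A}(x)=\{0\}$.

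**Theorem 2.** *For every $n>0$ and every allocation, $B_{\mathcal A}$ is honest. For $f\in\mathcal F(\beta,1)$ and with $T$ as in Lemma 2,*
$$W_{B_{\mathcal A}}(x)\lesssim T\,e_{\mathcal A}(x)^q\qquad\text{for all }x\in[0,1].$$
*In particular, $\Omega_n(f)\lesssim R_n(f)$.*

*Proof.* By (7), the probability that some $\bar G(K^{(i)})$ lies outside $[Y_i^-,Y_i^+]$ is at most
$$\frac\alpha2\sum_{\mathcal A}\sum_{j\ge0}e^{-\ell-j}\le\alpha .$$
Outside this event, (11) contains $f(x)$ by Lemma 1(b). Also $F(K)\le\Delta_K\le Y^+_{-1}-Y^-_1$. Lemma 1(a), applied to an interval of length $h$ in the closure of $K$ that contains $x$, shows that (12) contains $f(x)$.

Now fix $(I,\ell)\in\mathcal A$ and $x\in I$. Put $\delta=\ell/(n\nu(I))$, $m=e_I(\ell)$ and $h=m^{1/(\beta+1)}$. Lemma 2 gives

$$|Y_i^\pm-\bar G(K^{(i)})|\lesssim\sqrt{T\bar G(K^{(i)})\delta}+T\delta. \tag{13}$$

For $i\ge1$ we have $\bar G(K^{(i)})\le V_I$ by (4), so the right side is $\lesssim Tm$.

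If $|I|\le h$, choose $j$ with $h\le|K|<2h$. Then (11) has length $\lesssim h^\beta+Tm/h\lesssim Th^\beta$.

If $|I|>h$, then $b_I\le m<|I|^{\beta+1}$, so $I$ is inner and $\Delta_I\le m$. Take $j=0$. Since $\bar G(I^{(-1)})\le V_I+m$, inequality (13) gives $(Y^+_{-1}-Y^-_1)_+\lesssim Tm$. Then (12) has length $\lesssim Th^\beta$. As $h^\beta=m^q$, the proof is complete. □

A simple version of this band applies under the purely local assumptions of [8], and needs no bound on the Hölder constant.

**Corollary 1.** *Let $0<a<b\le1$ and $\eta>0$. Let $f\ge0$ satisfy $\int(1+x^2)f<\infty$ and have a finite Hölder seminorm $L$ of order $\beta$ on $[a,b+\eta]$. Take a dyadic $d_n\asymp(\log n/n)^{1/(2\beta+3)}$ and numbers $L_n\ge1$. On the $M_n$ cells of length $d_n$ that meet $[a,b]$, use only (11), with $j=0$, $\ell=1+\lfloor\log M_n\rfloor$ and $L_n|K|^\beta$ in place of $|K|^\beta$.*

*This band covers $f$ on $[a,b]$ with probability at least $1-\alpha$ whenever $L_n\ge L$ and $(r+3)d_n\le\eta$. Its expected maximal width is $O\big(L_n(\log n/n)^{\beta/(2\beta+3)}\big)$.*

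*Proof.* Lemma 1(b) uses smoothness only on $[x,x+(r+3)d_n]$, and its bound is linear in the seminorm. Coverage follows as in Theorem 2. Since $V_I\le G(0)$ and $\nu(I)\gtrsim ad_n$, we have $\sigma_I(\ell)=O(d_n^{\beta+1})$. Now apply (13). □

Take $\beta=m$ and let $L_n\to\infty$ slowly. For every $f$ covered by [8, Corollary 1], this band then has level at least $1-\alpha$ for all large $n$. It is narrower than the band of [8] by a power of $n$.

## 5. Bandwidth selection and local optimality

The best allocation depends on $f$, and we select one from the pilot process $N'$. Put

$$\hat V_I=\sup_{j\ge0}Y'\big((\pi^jI)^{(1)}\big),\qquad \hat\Delta_I=\big(Y'(I^{(-1)})-Y'(I^{(1)})\big)_+,$$

with $\hat\Delta_I=\infty$ if $I$ is not inner. The supremum in $\hat V_I$ protects against short cells whose counts are small by chance. Substitute these quantities in (5) and round the result up to a power of two. This defines $\hat e_I(\ell)$ and, as in (6), $\hat e_{\mathcal A}$.

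There are countably many allocations. Each $\hat e_{\mathcal A}$ has countably many possible values, so $\|\hat e_{\mathcal A}^q\|$ is a random variable. Moreover, $\hat e_{\mathcal A}\ge\min\{1,1/(4n)\}$. Let $\hat{\mathcal A}$ be the first allocation, in a fixed enumeration, with

$$\|\hat e^{\,q}_{\hat{\mathcal A}}\|\le2\inf_{\mathcal A}\|\hat e^{\,q}_{\mathcal A}\|. \tag{14}$$

Define $\widehat B=B_{\hat{\mathcal A}}$, and let $\widehat W$ be its width. The following theorem is our main result.

**Theorem 3.** *For every criterion and every $n>0$, the band $\widehat B$ is honest, and*
$$\mathbb E_f\|\widehat W\|\lesssim R_n(f)\qquad\text{for all }f\in\mathcal F(\beta,1).$$
*If $f\in\mathcal F(\beta,1/2)$, then in cases (i) and (ii) of Theorem 1,*
$$\mathbb E_f\|\widehat W\|\lesssim\Omega_n(f)\asymp R_n(f).$$
*For such $f$, every criterion and every $n\ge16$, one has $\mathbb E_f\|\widehat W\|\lesssim(\log\log n)^q\,\Omega_n(f)$.*

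*Proof.* The allocation $\hat{\mathcal A}$ is independent of $N''$. Theorem 2, applied conditionally on $N'$, gives honesty and the bound
$$\mathbb E_f\|\widehat W\|\lesssim\mathbb E_f\|e^{\,q}_{\hat{\mathcal A}}\|.$$

Fix a deterministic allocation $\mathcal A$, and let $T'$ be given by Lemma 2. For $(I,\ell)\in\mathcal A$ put $\delta=T'\ell/(n\nu(I))$ and $m=T'e_I(\ell)$, so that $\delta\le m$ and $\sqrt{V_I\delta}\le m$. We claim that

$$\hat e_I(\ell)\lesssim m, \tag{15}$$

$$e_K(\ell')\lesssim\hat e_K(\ell')+m\qquad\text{for every cell $K$ meeting $I$ and every }\ell'\ge1. \tag{16}$$

Lemma 2 and (4) give $\hat V_I\lesssim V_I+\delta$. For every inner cell $K\supset I$, they also give

$$|\hat\Delta_K-\Delta_K|\lesssim\sqrt{(V_I+\Delta_K)\delta}+\delta,\qquad\text{hence}\qquad|\hat\Delta_K-\Delta_K|\le\tfrac12\Delta_K+Cm. \tag{17}$$

Taking $K=I$ proves (15). If $I$ is not inner, the bound on $\hat V_I$ suffices.

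For (16), note that $K$ and $I$ are nested. Suppose first that $K\supset I$. Then $V_K\lesssim Y'(K^{(1)})+\delta\le\hat V_K+m$, and (17) gives $b_K\lesssim\hat e_K(\ell')+m$. The latter bound is trivial if $K$ is not inner.

Suppose next that $K\subset I$. Then $b_K\le b_I\le m$. By Lemma 1(c), Lemma 2 and the definition of $\hat V_K$,
$$V_K\lesssim V_I+b_I\lesssim Y'(I^{(1)})+m\le\hat V_K+m.$$

In both cases put $\delta'=\ell'/(n\nu(K))$. Then
$$\sigma_K(\ell')\lesssim\sqrt{\hat V_K\delta'}+\sqrt{m\delta'}+\delta'\lesssim\hat e_K(\ell')+m,$$
which proves (16).

It follows that, pointwise on $[0,1]$,
$$\hat e_{\mathcal A}\lesssim T'e_{\mathcal A},\qquad e_{\hat{\mathcal A}}\lesssim\hat e_{\hat{\mathcal A}}+T'e_{\mathcal A}.$$
Together with (14), this gives $\|e^{\,q}_{\hat{\mathcal A}}\|\lesssim T'\|e_{\mathcal A}^q\|$. Take expectations and then the infimum over $\mathcal A$. The remaining assertions follow from Theorems 1 and 2. □

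Formula (6) now gives the optimal rates.

**Corollary 2.** *Fix $f\in\mathcal F(\beta,1/2)$, $0<a<b\le1$, $x_0\in(0,1]$ and $s\ge\beta$. In each case below, $\mathbb E_f\|\widehat W\|$ and $\Omega_n(f)$ have the stated exact order as $n\to\infty$, with constants that may depend on $f$ and the criterion.*

| | Assumption on $f$ | Criterion | Order |
|---|---|---|---|
| (a) | $f>0$ on $[a,b]$ | $L^p[a,b]$, $1\le p\le\infty$ | $(\log n/n)^{\beta/(2\beta+3)}$ |
| (b) | $f\not\equiv0$ | supremum over $[0,1]$, or value at $0$ | $n^{-\beta/(2\beta+4)}$ |
| (c) | $f=0$ on a neighbourhood of $[a,b]$, and $G(b)>0$ | supremum over $[a,b]$ | $n^{-\beta/(2\beta+2)}$ |
| (d) | $G(a')=0$ for some $a'<a$ | supremum over $[a,b]$ | $n^{-\beta/(\beta+1)}$ |
| (e) | $f(y)\asymp\lvert y-x_0\rvert^s$ near $x_0$ | value at $x_0$ | $n^{-q(s+1)/(2s+3)}$ |
| (f) | $f(y)\asymp(x_0-y)^s$ as $y\uparrow x_0$, and $G(x_0)=0$ | value at $x_0$ | $n^{-q(s+1)/(s+2)}$ |

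*Proof.* Case (ii) of Theorem 1 applies in (a), and case (i) applies in the others. So it is enough to evaluate $R_n(f)$. The part of $[0,1]$ ignored by the criterion can be covered by the pair $([0,2),1)$.

(a) Cells of length $d_n\asymp(\log n/n)^{1/(2\beta+3)}$ with $\ell\asymp\log n$ give the upper bound. Conversely, suppose that $I$ meets $[a,b]$ and $e_I(\ell)\le\epsilon d_n^{\beta+1}$. By (3), $b_I\gtrsim\min\{|I|,1\}^{\beta+1}$, so $|I|\lesssim d_n$. Then $V_I\gtrsim1$, and (5) gives $\ell\lesssim\epsilon^2\log n$. For small $\epsilon$ this implies $\ell\le\frac12\log(1/d_n)$. An allocation contains at most $d_n^{-1/2}$ such pairs, and their cells have total length $o(1)$. On the rest of $[a,b]$ we have $e_{\mathcal A}^q\gtrsim d_n^\beta$.

(b) Use the cells $[kd,(k+1)d)$ with $d\asymp n^{-1/(2\beta+4)}$ and $\ell=k+1$. Each has $e_I(\ell)\lesssim d^{\beta+1}$. Conversely, a short cell containing $0$ has $e_I(\ell)\gtrsim|I|^{\beta+1}+(\sqrt n|I|)^{-1}$, and long cells have $b_I\gtrsim1$.

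(c), (d) Finitely many fixed cells with $\Delta_I=0$ cover $[a,b]$. Their accuracies are of order $n^{-1/2}$ in (c) and $n^{-1}$ in (d). No cell does better, by (5) and, in case (c), the inequality $V_I+b_I\gtrsim G(b)$.

(e), (f) For short cells containing $x_0$, inequality (3) gives $b_I\asymp|I|^{s+1}$, and $\nu(I)\asymp|I|$. Furthermore, $V_I\asymp1$ in (e) and $V_I=0$ in (f). Minimizing (5) over $|I|$ with constant $\ell$ gives the stated orders. □

## 6. Discussion and conclusions

Theorem 3 removes three restrictions in the construction of [8]. Coverage holds for finite $n$, the band extends to the origin and past the largest radius, and the bandwidths depend on the data. The band adjusts to the location, to the tail mass $G$, and to zeros of $f$. It does not gain from smoothness beyond $\beta$. By Corollary 2(a), no honest band can do so on an interval where $f$ is positive, even if $f$ is infinitely differentiable.

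Some limitations remain.

- The optimal band requires $\beta$ and $L$, and Hölder regularity on the whole half-line. Honesty is demanded without a bound on the support. Under local smoothness alone we prove only Corollary 1.
- Optimality is proved on $\mathcal F(\beta,L/2)$, because the lower bound needs room for perturbations.
- The coverage probability is at least $1-\alpha$, whereas the bands of [8] are asymptotically exact.
- The constants have not been optimized, and the computation of (14) has not been studied.
- The factor $(\log\log n)^q$ arises only from sparse blocks. We have not determined whether another construction can avoid it for every criterion.

## Appendix A: Proof of Proposition 1

The proof adds small bumps to $f$ and removes the same mass nearby, so that $G$ changes only locally. The perturbations may overlap. We handle this by representing the data as a superposition of independent processes. Throughout, intervals are intersected with $[0,\infty)$.

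**Lemma 3.** *Let $I=I(x,h)$, $d=|I|$ and $m=h^{\beta+1}$. There is a closed interval $S$ with*
$$[x-h,x+h]\subset S\subset[x-5d,x+5d]$$
*on which $G+m\asymp V_I+m$. If $0\notin S$, there is also a function $g$ supported in $S$ with*
$$0\le g\le f,\qquad \int g=m,\qquad g\lesssim h^\beta,\qquad [g]_\beta\lesssim1 .$$

*Proof.* Let $t_0$ be the least $t\ge h$ such that $t\ge x$ or $F([x-t,x+t])\ge m$. By maximality of $I$ and (3), either $\pi I$ is not inner or $F(3\pi I)>m$. Hence $t_0\le4d$. Put $S_0=[x-t_0,x+t_0]$ and $S=[x-t_0-h,x+t_0+h]$.

If $t_0>h$, then $F(S_0)\le m$, so $G$ varies by at most $m$ on $S_0$. Whether $t_0>h$ or $t_0=h$, Lemma 1(c) now gives $G+m\asymp G(x)+m\asymp V_I+m$ on $S$.

If $0\notin S$, then $F(S_0)\ge m$. Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $S_0$ and supported in $S$, with $|\chi^{(i)}|\lesssim h^{-i}$ for $i\le r+1$. Put $\mu=\int f\chi\ge m$. Every point of $S$ is within distance $h$ of a subinterval of $S_0$ of length $h$. So Lemma 1(a) gives $|f^{(i)}|\lesssim\mu h^{-1-i}$ on $S$ for $i\le r$. Also $[f]_\beta\le1\le\mu h^{-1-\beta}$.

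Leibniz's rule, applied separately to increments shorter and longer than $h$, gives $[f\chi]_\beta\lesssim\mu h^{-1-\beta}$. Take $g=mf\chi/\mu$. □

We fix $C_0$ so large that, for a regular block,

$$G\ge m\quad\text{and}\quad G\gtrsim V_I+m\qquad\text{on }S. \tag{18}$$

**Step 1: Overlaps.** Consider $M<\infty$ distinct resolved blocks $(I_k,h_k)$ with information in $(z/2,z]$. For each, choose a point $x_k$ as in the definition of a resolved block. Let $d_k,m_k,S_k,g_k$ be as in Lemma 3, with $g_k=0$ if $0\in S_k$. For $y\in S_k$,

$$d_k(y+d_k)\,\frac{m_k^2}{G(y)+m_k}\asymp\frac zn .$$

Comparing this relation for two blocks at a common point $y$ gives

$$S_i\cap S_k\ne\emptyset,\quad m_k\le m_i\qquad\Longrightarrow\qquad d_k\gtrsim d_i\,(m_i/m_k)^{1/2}. \tag{19}$$

We deduce three properties.

(P1) *For given $h$ and $y$, at most $C$ indices with $h_k=h$ have $y\in S_k$.* By (19), the corresponding cells have comparable lengths. They are disjoint and lie within distance $6d_k$ of $y$.

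(P2) *For given $i$ and $h\le h_i$, at most $C$ indices with $h_k=h$ have $S_k\cap S_i\ne\emptyset$.* Those $S_k$ that contain an endpoint of $S_i$ are counted by (P1). The others lie in $S_i$. Their cells are disjoint, meet $S_i$, and have length $\gtrsim d_i$.

(P3) *If $[x_k-h_k,x_k+h_k]$ meets $S_i$, then $h_i\lesssim h_k$.* Suppose that $m_i/m_k$ exceeds a large constant. Then (19) gives $d_k\ge100d_i>h_k$, so $I_k$ is inner and $\Delta_{I_k}\le m_k$. Since $|x_i-x_k|\le6d_i$, the cell $\pi I_i$ is inner and $3\pi I_i\subset2I_k$. Maximality of $I_i$ and (3) give
$$m_i<\Delta_{\pi I_i}\le F(2I_k)\le4m_k,$$
a contradiction.

By (P1) and (P3), the intervals $[x_k-h_k,x_k+h_k]$ have bounded overlap.

*Proof of (c).* For sparse blocks with a common $h$, all the $S_k$ lie in the half-line $\{G\le Cm\}$, whose $F$-mass is at most $Cm$. Each $S_k$ either contains $0$ or has mass at least $m$. So (P1) gives $M\lesssim1$.

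**Step 2: Alternatives.** Go through the blocks in order of decreasing $h_k$. Call a block a *leader* if its interval $S_k$ is disjoint from those of all earlier leaders. Assign to each $k$ a leader $i(k)$ with $h_{i(k)}\ge h_k$ and $S_{i(k)}\cap S_k\ne\emptyset$, taking $i(k)=k$ for leaders. By (P2) and summation of a geometric series,

$$\sum_{k:\,i(k)=i}m_k\lesssim m_i. \tag{20}$$

Let $\phi$ be a smooth probability density supported in $[-1,1]$, with $\phi(0)\ge1/2$. For $\eta\in(0,1]$ put

$$\phi_k(y)=\frac{h_k^\beta}{\eta}\,\phi\Big(\frac{y-x_k}{\eta h_k}\Big),\qquad u_k=\phi_k-\frac{\int_0^\infty\phi_k}{m_{i(k)}}\,g_{i(k)},\qquad D_k(y)=\int_y^\infty u_k .$$

Then $|D_k|\le m_k$. Moreover, $D_k$ vanishes outside the interval $U_k=S_k\cup S_{i(k)}$, because either $0\in U_k$ or $\int u_k=0$.

For $\xi\in\{0,1\}^M$, put $f_\xi=f+\epsilon\sum_k\xi_ku_k$. By (20), the subtracted part of $\sum_k\xi_ku_k$ is a combination of the leaders' functions $g_i$ with bounded nonnegative coefficients. These functions have disjoint supports. By (P3), the subtracted part is $\lesssim h_k^\beta$ at $x_k$. Since $\phi_k(x_k)\ge h_k^\beta/(2\eta)$, we can fix $\eta=\eta(\beta)$ so that

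$$f_\xi(x_k)\ge f(x_k)+\epsilon h_k^\beta\qquad\text{whenever }\xi_k=1. \tag{21}$$

The bumps have bounded overlap, so $[\sum_k\xi_ku_k]_\beta\lesssim1$. Also $g_i\le f$. Hence $f_\xi\in\mathcal F(\beta,1)$ for all $\xi$, provided that $\epsilon=\epsilon(\beta)\le1$ is small enough.

Put $\gamma=(1-2\alpha)/8$ and $\kappa=\epsilon\gamma/4$. By Markov's inequality,

$$P_f\big(W_B(x_k)\ge\epsilon h_k^\beta\big)\le\gamma/4. \tag{22}$$

*Proof of (a).* Take $M=1$, and let $f_1$ be the alternative with $\xi_1=1$. Consider the event that $f(x_1)\in B(x_1)$ and $W_B(x_1)<\epsilon h_1^\beta$. Under $f$ it has probability at least $1-\alpha-\gamma/4$. Under $f_1$ it has probability at most $\alpha$, by (21). So the total variation distance between the two laws is at least $\gamma$.

The Hellinger affinity of these Poisson laws is $\exp(-\mathcal H/2)$, where
$$\mathcal H=n\int\big(\sqrt{G+\epsilon D_1}-\sqrt G\big)^2d\nu .$$
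Hence $\gamma^2\le1-e^{-\mathcal H}\le\mathcal H$. Since $\max\{G,G+\epsilon D_1\}\ge(G+\epsilon|D_1|)/2$, Lemma 3 gives
$$\mathcal H\le2n\int_{S_1}\frac{m_1^2}{G+m_1}\,d\nu\lesssim J_Q .$$
This proves (a).

**Step 3: A product experiment.** Now let all $M$ blocks be regular, and put $Z=\sum_km_k\mathbb 1_{U_k}$. By (20), (P1) and (18),

$$Z\lesssim\sum_km_k\mathbb 1_{S_k}\lesssim\max_km_k\mathbb 1_{S_k}\le G. \tag{23}$$

On $U_k$ put $G_k=m_kG/Z$ and $\psi_k=\epsilon D_k/G_k$, and let both vanish elsewhere. By (23), we may take $\epsilon(\beta)$ so small that $|\psi_k|\le1/2$.

Let $N_1,\dots,N_M$ be independent Poisson processes with intensity measures $nG_k(1+\xi_k\psi_k)\,d\nu$. Let $N_0$ be independent of them, with intensity measure $nG\mathbb 1_{\{Z=0\}}\,d\nu$. Their superposition has the law of the data under $f_\xi$. We may therefore regard $B$ as a function of these processes and its own randomization.

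Put $v_k=n\int\psi_k^2G_k\,d\nu$. Using (23), (18) and $\nu(S_k)\lesssim\nu(I_k)$, we obtain

$$\sum_kv_k\le n\int_{\{Z>0\}}\frac{Z^2}G\,d\nu\lesssim\sum_kn\int_{S_k}\frac{m_k^2}G\,d\nu\lesssim Mz .$$

So $M'\ge M/2$ indices have $v_k\le v:=Cz$. Keep only these, and set $\xi_k=0$ for the others.

Let $\Lambda_k$ be the likelihood ratio of $\xi_k=1$ against $\xi_k=0$, based on $N_k$. Write $P_0$ for the law under $\xi=0$. The exponential formula for Poisson processes states that
$$\mathbb E_0\Lambda_k^t=\exp\Big\{n\int\big((1+\psi_k)^t-1-t\psi_k\big)G_k\,d\nu\Big\}.$$
In particular,

$$\mathbb E_0\Lambda_k^2\le e^v,\qquad \mathbb E_0\Lambda_k^{-1}\le e^{2v}. \tag{24}$$

*Proof of (b).* Draw the retained $\xi_k$ independently from the Bernoulli law with parameter $p=\gamma(M'e^v)^{-1/2}$. Let $\bar P$ be the joint law of $\xi$ and the data. By (24), the $\chi^2$ divergence of its data marginal from $P_0$ is at most
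$$(1+p^2e^v)^{M'}-1\le e^{\gamma^2}-1 .$$
Their total variation distance is therefore at most $\gamma$.

Put $\tau=\gamma e^{-2v}/4$. Call a retained index $k$ *good* if $W_B(x_k)<\epsilon h_k^\beta$ and $\Lambda_k\ge\tau$. By (22) and (24), each index fails to be good with $P_0$-probability at most $\gamma/2$.

Let $E$ be the event that at least $M'/2$ indices are good and that $B$ covers $f$ at all the points $x_k$. Markov's inequality gives $P_0(E)\ge1-\alpha-\gamma$, and so $\bar P(E)\ge1-\alpha-2\gamma$. Let $E'$ be the event that $B$ covers $f_\xi$ at all the points $x_k$. Honesty gives $\bar P(E')\ge1-\alpha$. Thus

$$\bar P(E\cap E')\ge1-2\alpha-2\gamma=6\gamma .$$

On $E\cap E'$, inequality (21) forces $\xi_k=0$ for every good $k$. Given the processes and the randomization of $B$, the $\xi_k$ are independent. For good $k$, the conditional probability that $\xi_k=0$ is
$$\frac{1-p}{1-p+p\Lambda_k}\le\frac1{1+p\tau}.$$
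Hence $6\gamma\le(1+p\tau)^{-M'/2}$, which gives $M'p\tau\lesssim1$. Substituting the values of $p$ and $\tau$ yields $M'\lesssim e^{5v}$. Therefore $M\le Ce^{Cz}$, and Proposition 1 is proved. □
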